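# Growth of the Capacity of Dynamic Electromagnetic Channels with Lipschitz Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A lossless cavity is driven for a time $T$ by a distributed current of mean square amplitude at most $r$, with no bandwidth limit. It is observed through a sensor that is Lipschitz in the energy norm and is followed by white noise. With linear sensors the capacity $C(T,r)$ is $O(T)$. We prove that every Lipschitz sensor satisfies $\int^\infty C(T,r)^2T^{-4}dT<\infty$, and that this test is exact. In every smooth or convex cavity, with transmitter and receiver in line of sight, each nondecreasing function passing the test is eventually exceeded by the capacity of one fixed antenna and one fixed scalar sensor. In the same setting, for large $T$, we find the best capacity available from $M$ field probes up to a constant factor. For a uniform current in a ball, inside almost every rectangular cavity with Neumann walls, the best growth rate is $T^{9/7}$.

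**Key words:** Maxwell Equations, Semigroups, Nonlinear Sensors, Channel Capacity, Arithmetic Progressions.

**Subject Classification AMS(MOS):** 94A40, 35Q61, 47D06, 93C20

## 1 Introduction

Ahmed, Rezaei and Loyka [1] formulated the capacity of a cavity as an optimization problem over source measures. Their existence theorem bounds the capacity through the energy of the received signal, which gives the order $rT^3$. They observe [1, Remark 3.1] that their results also cover nonlinear sensors satisfying a Lipschitz condition. We determine how far the bound can be improved in that generality.

Later work treats resonant chambers [12], bounded environments [15] and limits valid over classes of structures [4, 9], always with a linear reading of the field. On the nonlinear side, Aishwarya and Li [2] proved that a 1-Lipschitz map applied before Gaussian noise cannot increase mutual information. This compares a nonlinear sensor with observation of the whole state. It does not say what a single scalar output can achieve.

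We show that such an output can carry unbounded information per unit time at fixed power. For a fixed antenna and sensor, growth like $T^{3/2}/\log T$ is possible, while $T^{3/2}/\sqrt{\log T}$ is not. The sensors in our examples simply report the largest reading in a bank of linear probes of gain at most one. We know of no earlier superlinear lower bound for the class of sensors considered here.

Sections 2 and 3 describe the dynamics and the communication problem. Section 4 proves the upper bounds, for arbitrary contraction semigroups. Section 5 constructs matching antennas and sensors in a given cavity. Section 6 treats a uniform current in a rectangular cavity, and section 7 contains closing comments.

**Some notations:** We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\mathrm{Ent}(\cdot|\cdot)$ for relative entropy. Information is measured in nats. Norms and convolutions on the circle $\mathbb T=R/2\pi Z$ refer to normalized Haar measure. Real Hilbert spaces are complexified when needed. The letters $c,\kappa$ denote positive constants that may change from line to line.

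## 2 Channel Dynamics

### 2.1 Abstract Model

Let $\mathcal A$ generate a $C_0$-semigroup $S(t)$ of contractions on a real separable Hilbert space $\mathcal H$, and let $B\in\mathcal L(R^n,\mathcal H)$. Put $I=[0,T]$. For a known initial state $z_0$ and an input $x\in X\equiv L_2(I,R^n)$, the state is
$$z_x(t)=S(t)z_0+\int_0^tS(t-s)Bx(s)\,ds. \tag{1}$$

### 2.2 Cavity with a Distributed Current

A *cavity* is a bounded domain $\Omega\subset R^3$ that is smooth or convex. In normalized units, the vector potential produced by the current $x(t)b(\xi)$ solves $\ddot a+D^2a=xb$ with zero initial data. We allow two choices of the self-adjoint operator $D\ge0$.

**(N)** $D^2=-\triangle$ on $H=L_2(\Omega,R^3)$ with Neumann conditions. This is the model of [1, section 2.1] with zero charge input.

**(M)** $D^2=\mathrm{curl\,curl}$ on the space $H$ of divergence free $L_2$ fields, with perfectly conducting walls.

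The state $z=(Da,\dot a)\in H\times H$ has the form (1), with a unitary group and $\|B\|_2=\|b\|$. The electric field is
$$E(t)=-\dot a(t)=-\int_0^t\cos((t-s)D)\,b\,x(s)\,ds. \tag{2}$$
In both models $D^2=-\triangle$ on smooth, compactly supported, divergence free fields. The form domain embeds continuously in $H^1$; for (M) see [5, Theorems 2.12 and 2.17]. The min-max principle therefore gives
$$\#\{\text{eigenvalues of }D\text{ in }[0,\omega]\}\le\kappa(1+\omega)^3. \tag{3}$$

## 3 Formulation of Communication Problems

**Transmit End:** We normalize $\|B\|_2\le1$. In a cavity, an *antenna* on an open set $\Omega_0$ is a field $b\in H$ that vanishes outside $\Omega_0$ and has $\|b\|\le1$. As in [1], $S_r$ is the set of probability measures $\mu$ on $X$ with $\int\|x\|^2\mu(dx)\le rT$.

**Receiver End:** A *sensor* is a 1-Lipschitz map $\mathcal G:\mathcal H\to R^m$. The output is
$$dy=\mathcal G(z_x(t))\,dt+dW,$$
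where $W$ is a standard Brownian motion independent of $x$. The normalizations lose nothing, since the general case follows on replacing $r$ by $\mathrm{Lip}(\mathcal G)^2\|B\|_2^2\,r$.

We say that $\mathcal G$ *has $M$ probes* if there are $M$ vectors $\alpha_j$ in the unit ball with
$$|\mathcal G(z)-\mathcal G(z')|\le\sup_j|(\alpha_j,z-z')|.$$
Every sensor qualifies with $M=\infty$. After rescaling, a linear sensor qualifies with $M=m$. A *peak detector* on an open set $\Omega_1\subset\Omega$ is a scalar sensor
$$\mathcal G(E)=\sup_j|(\alpha_j,E)|,$$
with at most countably many probes in the unit ball of $L_2(\Omega_1,R^3)$.

Let $J(\mu)$ be the mutual information between $x$ and $y$, and set
$$C(T,r)\equiv\sup\{J(\mu):\mu\in S_r\},\qquad \Lambda\equiv rT^3.$$
Extending inputs by zero shows that $C$ is nondecreasing in $T$.

We need two standard estimates. The first is the comparison argument used in Bayesian prediction (see [8]), and the second is the cutoff rate bound [7].

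**Lemma 3.1** (a) Let $\pi$ be a probability measure on $L_2(I,\mathcal H)$, and let $\rho_x$, $x\in X$, be a measurable family of such measures. Then
$$J(\mu)\le\int\Big\{\mathrm{Ent}(\rho_x|\pi)+\frac12\int\|\mathcal G(z_x)-\mathcal G(z)\|_{L_2(I)}^2\,\rho_x(dz)\Big\}\mu(dx).$$

(b) Let $\mu$ be uniform on $Q\ge2$ inputs whose noiseless outputs have mutual $L_2(I)$ distances at least $d$. Then $J(\mu)\ge\frac15\min\{\log Q,\ d^2/8\}$.

**Proof.** (a) Let $P_z$ be the output law for the trajectory $z$. For any probability measure $P$ we have $J(\mu)\le\int\mathrm{Ent}(P_{z_x}|P)\mu(dx)$. Take $P=\int P_z\,\pi(dz)$. By data processing, the integrand is at most the entropy of $\rho_x(dz)P_{z_x}(dy)$ relative to $\pi(dz)P_z(dy)$. The chain rule and the Cameron–Martin formula identify this with the expression in braces.

(b) Let $p_i$ be the output densities, and let $u$ be the stated minimum. The inequalities of Gibbs and Jensen give
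$$J(\mu)\ge\mathbb E\log\frac{\sqrt{p_i(y)}}{Q^{-1}\sum_j\sqrt{p_j(y)}}\ge-\log\Big(Q^{-2}\sum_{i,j}\int\sqrt{p_ip_j}\Big)\ge-\log\Big(\frac1Q+\Big(1-\frac1Q\Big)e^{-u}\Big).$$
Since $1/Q\le\min\{1/2,e^{-u}\}$, this is at least $\max\{u-\log2,\ (1-e^{-u})/2\}\ge u/5$. $\bullet$

We also use the Gilbert–Varshamov bound in the following form: $\{0,1\}^p$ contains at least $e^{p/8}$ words, hence at least two, at mutual Hamming distance at least $p/4$.

## 4 Channel Capacity

This section concerns the general system (1). The constants do not depend on $n$ or $m$.

**Theorem 4.1** For every sensor with $M$ probes, $1\le M\le\infty$,
$$C(T,r)\le\min\Big\{\frac\Lambda4,\ \sqrt{\frac\Lambda2},\ \frac65\big(\Lambda\log(eM)\big)^{1/3}\Big\}.$$
In particular, finitely many probes give $C(T,r)=O(T)$.

**Proof.** Let $K_T:X\to L_2(I,\mathcal H)$ be the integral operator in (1). Its singular values satisfy $\sum\sigma_k^2\le T^2/2$. We claim that for every $\lambda>0$,
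$$2C(T,r)\le\lambda rT+\sum_{\sigma_k^2>\lambda}\log(1+\sigma_k^2/\lambda). \tag{4}$$
Expand inputs in an eigenbasis of $K_T^*K_T$. Consider a random input $x'$ with independent coordinates, which vanish whenever $\sigma_k^2\le\lambda$. Let $\pi$ be the law of $z_{x'}$ when the other coordinates are $N(0,1/\lambda)$. Let $\rho_x$ be its law when they are $N(x_k,1/(\lambda+\sigma_k^2))$. Then
$$2\,\mathrm{Ent}(\rho_x|\pi)\le\sum_{\sigma_k^2>\lambda}\Big\{\log\Big(1+\frac{\sigma_k^2}\lambda\Big)+\lambda x_k^2-\frac{\sigma_k^2}{\lambda+\sigma_k^2}\Big\},$$
$$\int\|z_x-z\|^2\rho_x(dz)=\sum_{\sigma_k^2>\lambda}\frac{\sigma_k^2}{\lambda+\sigma_k^2}+\sum_{\sigma_k^2\le\lambda}\sigma_k^2x_k^2.$$
Lemma 3.1(a) gives (4). The choice $\lambda=T^2/2$ yields the first bound. The second follows by minimizing $\lambda rT+T^2/(2\lambda)$.

For the third bound, fix $q,\gamma>0$ and a standard Brownian motion $\beta$ in $R^n$. Let
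$$de=(\mathcal A-\gamma BB^*)e\,dt+\sqrt q\,B\,d\beta,\qquad e(0)=0.$$
If $S_\gamma$ is the damped semigroup, dissipativity gives
$$2\gamma\int_0^t|B^*S_\gamma(s)^*\alpha|^2ds\le\|\alpha\|^2,$$
first for $\alpha$ in the domain of $\mathcal A^*$ and then by density. Thus $(\alpha,e(t))$ is a centered Gaussian of variance at most $q/(2\gamma)$ whenever $\|\alpha\|\le1$. This is equipartition for a thermal resistor; the same covariance bound underlies the self-balancing walk of [3]. Using the Gaussian tail and a union bound for the maximum, we get
$$\mathbb E|B^*e(t)|^2\le\frac q{2\gamma},\qquad \mathbb E\max_j(\alpha_j,e(t))^2\le\frac q\gamma(1+\log M).$$

Let $\pi$ be the law of the trajectory (1) driven by $\sqrt q\,d\beta$, and let $\rho_x$ be the law of $z_x+e$. The latter trajectory is driven by $\sqrt q\,d\beta+(x-\gamma B^*e)dt$. Adding an adapted drift $u$ to Brownian motion costs relative entropy at most $\frac12\mathbb E\int|u|^2dt$ [10, Proposition 1]. Hence
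$$\mathrm{Ent}(\rho_x|\pi)\le\frac{\|x\|^2}{2q}+\frac{\gamma T}4.$$
By Lemma 3.1(a),
$$C(T,r)\le T\Big\{\frac r{2q}+\frac\gamma4+\frac{q(1+\log M)}{2\gamma}\Big\}.$$
Choose $q,\gamma$ to make the three terms equal, and note that $3\cdot16^{-1/3}<6/5$. $\bullet$

A fixed system cannot attain the square root bound at every time scale. The next theorem gives the precise restriction.

**Theorem 4.2** There is an absolute constant $\kappa$ such that, for every system (1) and every sensor,
$$\int_0^\infty\frac{C(T,r)^2}{T^4}\,dT\le\kappa r.$$

**Proof.** Let $s_1(\tau)\ge s_2(\tau)\ge\cdots$ be the singular values of
$$R_\tau x=\int_0^\tau S(\tau-s)Bx(s)\,ds.$$
Then $\sum s_N(\tau)^2\le\tau$. Put
$$\nu(\tau,r)\equiv\max_{N\ge1}\min\{N,\ r\tau^2s_N(\tau)^2\},\qquad w_i\equiv\frac1{i(i+1)}.$$

*Step 1.* We show that
$$C(T,r)\le V\equiv\sum_{i\ge1}\sum_{l\ge0}2^i\,\nu(2^{-i}T,\ 4^{-l}w_i^{-2}r). \tag{5}$$
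We may assume $B\ne0$ and $V<\infty$. Set $\lambda=V/(rT)>0$.

Up to a null set, the triangle $0<s<t<T$ is a disjoint union of dyadic squares, with $2^{i-1}$ squares of side $\tau=2^{-i}T$ for each $i\ge1$. Accordingly $K_T=\sum_iK^{(i)}$ in Hilbert–Schmidt norm. The operator $K^{(i)}$ is an orthogonal sum of $2^{i-1}$ copies of $x\mapsto S(\cdot)R_\tau x\in L_2((0,\tau),\mathcal H)$. The singular values of each copy are at most $\sqrt\tau\,s_N(\tau)$.

Write $r'=4^{-l}w_i^{-2}r$. If $\sqrt\tau\,s_N(\tau)>w_i2^l\sqrt\lambda$, then
$$r'\tau^2s_N(\tau)^2>2^{-i}V\ge\nu(\tau,r'),$$
which forces $N\le\nu(\tau,r')$. So $K^{(i)}$ is within norm distance $w_i2^l\sqrt\lambda$ of an operator of rank at most $2^{i-1}\nu(\tau,r')$. Since $\sum w_i=1$, summing over $i$ and then over $l$ gives
$$\sum_{l\ge0}\#\{k:\sigma_k>2^l\sqrt\lambda\}\le V/2.$$
For $\sigma^2>\lambda$ we have $\log(1+\sigma^2/\lambda)\le2\,\#\{l\ge0:\sigma>2^l\sqrt\lambda\}$. Thus (4) implies (5).

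*Step 2.* Let $T_j=2^j$, $j\in Z$. We show that
$$\Big(\sum_j\nu(T_j,r)^2T_j^{-3}\Big)^{1/2}\le4\sqrt r. \tag{6}$$
Let $N_j$ be the largest $N$ with $rT_j^2s_N(T_j)^2\ge N$, or zero if there is none. Then $\nu(T_j,r)\le N_j+\min\{1,rT_j^3\}$. Put $P_j=0$ while $rT_j^3<1$, and $P_j=\max\{N_j,2P_{j-1}\}$ afterwards. Define
$$\theta_j(N)\equiv T_j^{-1}\sum_{k>N}s_k(T_j)^2\in[0,1].$$
Splitting the input into halves gives $R_{2\tau}(x_1,x_2)=S(\tau)R_\tau x_1+R_\tau x_2$. Replacing $R_\tau$ here by its best approximation of rank $N$ shows that $\theta_j(2N)\le\theta_{j-1}(N)$. Therefore
$$\theta_{j-1}(P_{j-1})-\theta_j(P_j)\ge\theta_j(2P_{j-1})-\theta_j(P_j)\ge\frac{(P_j-2P_{j-1})P_j}{rT_j^3}.$$
The last inequality is trivial if $P_j=2P_{j-1}$, and otherwise follows from $P_j=N_j$.

With $a_j=P_jT_j^{-3/2}$, telescoping gives $\sum_{j\le j_0}(a_j^2-2^{-1/2}a_{j-1}a_j)\le r$ for every $j_0$. By the Cauchy–Schwarz inequality,
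$$\sum_j a_j^2\le\frac r{1-2^{-1/2}}<4r.$$
Also $\sum_j\min\{1,rT_j^3\}^2T_j^{-3}\le16r/7$, by summing two geometric series. This proves (6).

*Step 3.* By (5), (6) and Minkowski's inequality,
$$\Big(\sum_jC(T_j,r)^2T_j^{-3}\Big)^{1/2}\le4\sqrt r\sum_{i\ge1,\,l\ge0}i(i+1)2^{-i/2}2^{-l}.$$
The series converges, and monotonicity of $C$ in $T$ completes the proof. $\bullet$

**Remark 4.3** Both proofs use only $L_2$ distances between outputs. They remain valid if the sensor is followed, before the noise, by causal nonlinear dynamics of incremental $L_2$ gain at most one. They also cover the noisy distributed source of [1, section 3.3]. Revealing the independent source noise to the receiver can only increase $J$, and it turns that noise into a known term like $S(t)z_0$.

## 5 Extremal Sources and Sensors

Fix a cavity, either model (N) or (M), and open sets $\Omega_0,\Omega_1\subset\Omega$ *in line of sight*. This means that some segment contained in $\Omega$ joins a point of $\Omega_0$ to a different point of $\Omega_1$. The sets may be disjoint and arbitrarily small. Constants in this section may depend on these data.

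We first find many equally spaced frequencies at which the cavity responds in nearly the same way. At these frequencies it acts as a loop in which a stored waveform circulates. We then design a code that a peak detector can read from the loop.

### 5.1 Equally Spaced Resonances

Say that $v$ is *tuned to* $\omega$ if $\|v\|\le1$ and $\|(D-\omega)v\|\le\kappa_1$, where $\kappa_1$ is supplied by the following lemma.

**Lemma 5.1** There exist $\kappa_1$, $\eta\ne0$ and a bounded continuous complex function $h$, with
$$g(t)\equiv\int_0^th(s)\,ds=\eta t+o(t)\qquad(t\to\infty),$$
such that the following holds. For all $N,T,R\ge1$ there are $\gamma\ge R$, $\omega_0\ge R\gamma$, and real smooth divergence free fields $b_k,b_k'$, $|k|\le N$, supported in $\Omega_0$ and $\Omega_1$ respectively. Both are tuned to $\omega_k=\omega_0+k\gamma$, and
$$|(e^{itD}b_k,b_k')-e^{i\omega_kt}h(t)|\le1/R,\qquad0\le t\le T. \tag{7}$$

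**Proof.** *Step 1: wave packets.* Choose coordinates so that the segment runs from $\xi^0$ to $\xi^0+t_0e_3$. Let $\chi$ be a smooth cutoff supported near $\xi^0$ and equal to one on a cube of side $2\pi/a$. For a large integer $\ell$, consider the vectors
$$k=\big(k',\sqrt{\ell^2-|k'|^2}\big),\qquad k'\in aZ^2,\quad|k'|\le\theta\ell.$$
There are at least $c\ell^2$ of them. For complex coefficients $\zeta=(\zeta_k)$, put
$$u(t,\xi)=\sum_k\zeta_k\,\ell^{-1}\,\mathrm{curl}\big[\chi(\xi-tk/\ell)e^{ik\cdot\xi}e_1\big],\qquad0\le t\le t_0.$$
Take $\theta\le1/2$ and the support of $\chi$ small. Then $u(t)$ is supported in $\Omega$, $u(0)$ in $\Omega_0$, and $u(t_0)$ in $\Omega_1$. The exponentials are orthogonal on the cube, so $\|u(0)\|\ge c|\zeta|$.

For amplitudes $\psi_k$ with common compact support and uniformly bounded derivatives, we have $\|\sum\zeta_k\psi_ke^{ik\cdot\xi}\|\le\kappa|\zeta|$. Indeed, integration by parts bounds the entries of the Gram matrix by $\kappa(1+|k-\tilde k|)^{-3}$, so its row sums are bounded.

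On the amplitudes of $u$, the operator $D^2-\ell^2$ acts as $-2ik\cdot\nabla-\triangle$, and $\partial_t$ acts as $-\ell^{-1}k\cdot\nabla$. Hence
$$\|(D^2-\ell^2)^ju\|\le\kappa\ell^j|\zeta|\quad(j=1,2),\qquad\|(D^2-\ell^2-2i\ell\partial_t)u\|\le\kappa|\zeta|.$$
Since $D\ge0$, the first estimate gives $\|(D-\ell)^ju(t)\|\le\kappa_0\|u(0)\|$ for $j=1,2$. Substitute $D^2-\ell^2=2\ell(D-\ell)+(D-\ell)^2$ in the second. Duhamel's formula then yields
$$\|u(t_0)-e^{-it_0(D-\ell)}u(0)\|\le\kappa\ell^{-1}\|u(0)\|. \tag{8}$$

*Step 2: a resonant packet.* Let $P$ be the orthogonal projection onto the space of all $u(0)$. Let $\Pi$ be the spectral projection of $D$ for $[\ell-2\kappa_0,\ell+2\kappa_0]$. Chebyshev's inequality gives $\|\Pi u(0)\|^2\ge\frac34\|u(0)\|^2$, so $\mathrm{tr}(P\Pi)\ge c\ell^2$.

By (3), the rank of $\Pi$ is at most $\kappa\ell^2$ for at least half of the integers in each large dyadic interval. For each such $\ell$, some unit eigenfunction $\phi$ in the range of $\Pi$ satisfies $\|P\phi\|\ge c$. Choose the packet with
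$$u(0)=v_\ell\equiv\frac{P\phi}{2\|P\phi\|},$$
and put $v_\ell'=u(t_0)$. Let $\mu_\ell$ be the spectral measure of $D-\ell$ at $v_\ell$. These measures have uniformly bounded second moments, and each has an atom of mass at least $c$ in $[-2\kappa_0,2\kappa_0]$.

*Step 3: a common response.* Consider the four functions
$$t\mapsto(e^{it(D-\ell)}b,b'),\qquad b\in\{\mathrm{Re}\,v_\ell,\mathrm{Im}\,v_\ell\},\quad b'\in\{\mathrm{Re}\,v_\ell',\mathrm{Im}\,v_\ell'\}.$$
They are Fourier transforms of signed measures whose total variations and first absolute moments are uniformly bounded. These quadruples therefore lie in a compact metric space for locally uniform convergence. Upper density is finitely subadditive, so this space has a point each of whose neighborhoods is visited by a set of $\ell$ of positive upper density.

Take a subsequence converging to that point along which all five measures converge weakly. The limit $\mu$ of the $\mu_\ell$ has an atom, say at $\beta$. By (8), the measure $e^{it_0\omega}\mu(d\omega)$ is a linear combination of the other four limits. One of those therefore has an atom $\eta\ne0$ at $\beta$. Let $h(t)$ be $e^{-i\beta t}$ times its Fourier transform. Dominated convergence gives $g(t)/t\to\eta$.

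Since $D$ commutes with complex conjugation, the corresponding real fields $b,b'$ are tuned to $\ell+\beta$, with $\kappa_1=\kappa_0+|\beta|$. For given $T$ and $R$, they satisfy (7) at this frequency for a set of $\ell$ of positive upper density. By Szemerédi's theorem [13], such a set contains arbitrarily long arithmetic progressions. From the upper end of a sufficiently long one, keep every $\lceil R\rceil$-th term until $2N+1$ terms are chosen. This gives $\gamma\ge R$ and $\omega_0\ge R\gamma$. $\bullet$

Distant frequencies interact weakly. If $v,v'$ are tuned to distinct $\omega,\omega'>0$, then for $0\le t\le T$,
$$|(\cos(tD)v,v')|\le\frac{2\kappa_1}{|\omega-\omega'|},\qquad\Big\|\int_0^t\cos((t-s)D)v\,e^{i\omega's}ds\Big\|\le\frac{2+\kappa_1T}{|\omega-\omega'|}. \tag{9}$$
Both follow from $\omega-\omega'=(D-\omega')-(D-\omega)$. For the second, note that the operator applied to $v$ has norm at most $T$, and its product with $D-\omega'$ has norm at most $2$.

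### 5.2 A Code on the Circle

Maxima over nearly orthogonal vectors are a known way of storing arbitrary bit patterns in a convex Lipschitz function; see for example [6]. In the next lemma the bits are displayed one after another by rotation.

**Lemma 5.2** There is an absolute $c_0>0$ such that, for all integers $p,L\ge1$, there exist:

- at most $p2^{p-1}$ real even functions $\alpha$ of norm one on $\mathbb T$;
- at least $e^{pL/8}$ real trigonometric polynomials $f$, of norm at most one and degree at most $N$, where $1\le N\le pL/c_0$.

The functions $\Psi_f\equiv\max_\alpha|\alpha*f|$ satisfy $\|\Psi_f-\Psi_{f'}\|^2\ge c_0/L$ whenever $f\ne f'$.

**Proof.** Let $q=512p$. For each $w\in\{0,1\}^p$, let $s_w$ take independent random signs on the unit intervals of $[0,q)$ and vanish elsewhere. Put
$$\rho_{w,w'}(v)=q^{-1}\int s_w(u)s_{w'}(u+v)\,du.$$
At an integer $v$, unless $w=w'$ and $v=0$, the number $q\rho_{w,w'}(v)$ is a sum of at most $q$ independent signs. When $w=w'$, independence holds because the pairs of indices form a forest. Since $4^p\cdot2q\cdot2e^{-q/32}<1$, Hoeffding's inequality gives a choice for which all these correlations have modulus at most $1/4$. Between consecutive integers, each $\rho_{w,w'}$ is affine.

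Rescale the circle to length $4qL$. For each $w$ and each $1\le i\le p$ with $w_i=1$, define
$$\alpha_{w,i}(u)=\sqrt{2L}\,s_w(|u|-i).$$
This function is even, has norm one, and is supported in $|u|\le2q$. To a message $(w^0,\dots,w^{L-1})$ of $pL$ bits assign
$$F(u)=\sum_js_{w^j}(u-4qj).$$
Let $v=4qj-i'+\tau$, with $1\le i'\le p$ and $|\tau|\le1/4$. On $|u|\le2q$, only block $j$ contributes to $F(v+u)$, and it lies in $u>0$. Hence
$$(\alpha_{w,i}*F)(v)=(8L)^{-1/2}\rho_{w,w^j}(i-i'+\tau).$$
It follows that $\sqrt{8L}\,\Psi_F(v)\ge11/16$ if $w^j_{i'}=1$, and $\sqrt{8L}\,\Psi_F(v)\le7/16$ if $w^j_{i'}=0$.

Restrict the messages to a Gilbert–Varshamov code. For two distinct messages this gap occurs on a set of normalized measure at least $2^{-14}$. Thus $\|\Psi_F-\Psi_{F'}\|^2\ge2^{-21}/L$.

Finally let $f$ be the Fourier partial sum of $F$ of degree $N$. Since $F$ is constant on $4qL$ equal arcs, we have $|\hat F(k)|\le4qL\,|d_k|/(\pi|k|)$. Here $d_k$ has period $4qL$, and its squared moduli sum to $\|F\|^2\le1$ over a period. Taking $N$ to be a large absolute multiple of $qL$ gives $\|F-f\|\le2^{-13}$.

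The functions $\alpha$ share a support of measure $1/L$. The Cauchy–Schwarz inequality therefore gives $\|\Psi_F-\Psi_f\|\le L^{-1/2}\|F-f\|$, and the lemma follows. $\bullet$

### 5.3 Lower Bounds

**Theorem 5.3** Let $\Omega_0,\Omega_1$ be in line of sight in a cavity. There are $c,T_0>0$ with the following property. For all $T\ge T_0$, $r>0$ and $1\le M\le\infty$, some smooth antenna on $\Omega_0$ and some peak detector on $\Omega_1$ with at most $M$ probes satisfy
$$C(T,r)\ge c\min\big\{\Lambda,\ \Lambda^{1/2},\ (\Lambda\log(eM))^{1/3}\big\}.$$
Thus Theorem 4.1 is sharp up to a constant factor in all three regimes.

**Proof.** Fix $p,L$, apply Lemma 5.2, and then apply Lemma 5.1. Define the antenna, probes and inputs by
$$b=\frac1{2\sqrt{2N+1}}\sum_{|k|\le N}b_k,\qquad\tilde\alpha=\frac12\sum_{|k|\le N}\hat\alpha(k)b_k',\qquad x_f(t)=\sqrt r\cos(\omega_0t)f(\gamma t).$$
Let $R\to\infty$ with everything else fixed. By (9), $\|b\|$ and $\|\tilde\alpha\|$ are at most $\frac12+o(1)$. Also $\|x_f\|^2\to rT\|f\|^2/2$. So all constraints hold for large $R$.

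We have $x_f=\sqrt r\,\mathrm{Re}\sum\hat f(k)e^{i\omega_kt}$. By (9), only the term $b_k$ and the frequency $\omega_k$ contribute to $(E(t),b_k')$ in the limit. Then (2), (7) and the Riemann–Lebesgue lemma give, uniformly on $I$,
$$(E(t),b_k')=-\frac{\sqrt r}{4\sqrt{2N+1}}\,\mathrm{Re}\{\hat f(k)e^{i\omega_kt}g(t)\}+o(1).$$
Since $\hat\alpha(k)$ and $\alpha*f$ are real,
$$\mathcal G(E(t))=\frac{\sqrt r}{8\sqrt{2N+1}}\,\big|\mathrm{Re}\{e^{i\omega_0t}g(t)\}\big|\,\Psi_f(\gamma t)+o(1).$$

Both $\gamma$ and $\omega_0/\gamma$ tend to infinity. Approximate $(\Psi_f-\Psi_{f'})^2$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma again. The squared distance between two outputs then tends to
$$\frac{r\,\|\Psi_f-\Psi_{f'}\|^2}{128(2N+1)}\int_0^T|g|^2dt\ \ge\ \frac{c\Lambda}{pL^2}. \tag{10}$$
Here $T_0\ge1$ is chosen so that $\int_0^T|g|^2dt\ge|\eta|^2T^3/4$ for $T\ge T_0$. For large $R$, Lemma 3.1(b) gives
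$$C(T,r)\ge c\min\{pL,\ \Lambda/(pL^2)\}.$$

If $\Lambda\le1$, take $p=L=1$. Otherwise take
$$p=\big\lfloor\min\{\sqrt\Lambda,\ 1+\log_4M\}\big\rfloor,\qquad L=\big\lfloor(\Lambda/p^2)^{1/3}\big\rfloor.$$
Then $p2^{p-1}\le4^{p-1}\le M$, and the minimum is at least $\frac12(p\Lambda)^{1/3}$. $\bullet$

We now combine all time scales in a single system.

**Theorem 5.4** Let $\Omega_0,\Omega_1$ be in line of sight in a cavity, and let $\Phi:[1,\infty)\to(0,\infty)$ be nondecreasing. The following are equivalent.

(i) $\int_1^\infty\Phi(T)^2T^{-4}dT<\infty$.

(ii) Some system (1), some sensor and some $r>0$ satisfy $C(T,r)\ge\Phi(T)$ for all large $T$.

(iii) One antenna on $\Omega_0$ and one peak detector on $\Omega_1$ satisfy $C(T,r)/\Phi(T)\to\infty$ as $T\to\infty$, for every $r>0$.

**Proof.** Clearly (iii) implies (ii), and Theorem 4.2 shows that (ii) implies (i).

Assume (i) and put $T_j=2^j$, $j\ge1$. Then $\sum\Phi(T_{j+1})^2T_j^{-3}<\infty$. We can therefore choose integers $p_j\ge1$ such that $p_j/\Phi(T_{j+1})\to\infty$ and $m_j\equiv p_j^2T_j^{-3}$ is summable. Discard finitely many $j$, so that $T_j\ge T_0$ and $\sum m_j\le1$.

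At stage $j$, use the preceding construction with $T=T_j$, $p=p_j$ and $L=r=1$. It gives an antenna $b^j$ with $\|b^j\|^2\le1/2$, a finite set of probes, and a finite set $X_j$ of inputs. By (10), with the antenna $\sqrt{m_j}\,b^j$ the outputs have mutual squared distances at least $cp_j$.

Choose the parameters $R$ successively. By (9), the frequencies of stage $j$ can be taken so high that the following quantities are at most $8^{-j}$, for all $i<j$ and $t\le T_j$:

- the scalar product $|(b^i,b^j)|$;
- the norm of the field produced by $b^i$ from an input in $X_j$, or by $b^j$ from an input in $X_i$;
- the reading of a stage $i$ probe on a field produced by $b^j$ from $X_j$, and likewise with $i$ and $j$ exchanged.

Let $b=\sum\sqrt{m_j}\,b^j$. The Gram matrix of the $b^j$ has absolute row sums at most one, so the series converges and $\|b\|\le1$. Let the peak detector use the probes of all stages.

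For an input in $X_j$, the output on $[0,T_j]$ differs from that of stage $j$ alone by at most $(j+2)8^{-j}$ at each time. This error tends to zero in $L_2(0,T_j)$. The detector is homogeneous, so multiplying the inputs by $\sqrt r$ multiplies squared distances by $r$. Lemma 3.1(b) gives
$$C(T_j,r)\ge c\min\{1,r\}\,p_j$$
for large $j$. For $T_j\le T\le T_{j+1}$ we conclude that $C(T,r)/\Phi(T)\ge C(T_j,r)/\Phi(T_{j+1})\to\infty$. $\bullet$

**Remark 5.5** Each source measure used above is carried by finitely many inputs of energy at most $rT$. The lower bounds therefore already hold on a weakly compact convex class of the kind admitted in [1], namely the convex hull of the corresponding Dirac measures.

## 6 Uniform Current in a Rectangular Cavity

The antenna of Theorem 5.4 is specially designed and is only known to lie in $L_2$. Superlinear growth also occurs with an elementary antenna. Take model (N) in $\Omega=\prod_{i=1}^3(0,\pi/a_i)$. Let $O\Subset\Omega$ be a ball with center $\xi^0$ and radius $\varrho$, and let $b=|O|^{-1/2}1_Oe_1$.

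**Theorem 6.1** For this antenna, every sensor satisfies $C(T,r)\le\kappa\,r^{3/7}T^{9/7}$. For almost every $(a_1,a_2,a_3)$, every such ball and every nonempty open $\Omega_1\subset\Omega$, one peak detector on $\Omega_1$ satisfies
$$C(T,r)\ge c\min\{1,r\}\,T^{9/7}$$
for all $r>0$ and $T\ge T_1$. The constants $c,\kappa,T_1$ depend only on the geometry.

**Proof.** Only the first field component is excited, so we work with scalar fields. The normalized modes $\phi_k$ are multiples of $\prod\cos(a_ik_i\xi_i)$, with integers $k_i\ge0$ and frequencies $\omega_k=(\sum a_i^2k_i^2)^{1/2}$. Integrating plane waves over $O$ gives, for $k\ne0$,
$$\beta_k\equiv(b,\phi_k)=4\pi|O|^{-1/2}\phi_k(\xi^0)\,\omega_k^{-3}(\sin\varrho\omega_k-\varrho\omega_k\cos\varrho\omega_k). \tag{11}$$

*Upper bound.* By (11), the lowest $N$ modes carry all but $O(N^{-1/3})$ of $\|b\|^2$. They determine an invariant subspace of dimension $2N$. In the notation of Theorem 4.2, it follows that $\sum_{k>2N}s_k(\tau)^2\le\kappa\tau N^{-1/3}$. Hence $s_N(\tau)^2\le\kappa\tau N^{-4/3}$ and $\nu(\tau,r)\le\kappa(r\tau^3)^{3/7}$. Summing (5) gives the bound.

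For the lower bound, let $\ell$ run through large powers of two. Let $\mathcal K_\ell$ be the set of integer points of $[n_0\ell,2n_0\ell)\times[\ell,2\ell)^2$. The integer $n_0$ is chosen so that $a_1^2k_1^2\ge a_2^2k_2^2+a_3^2k_3^2$ on this set.

*Step 1: equidistribution.* We use van der Corput's estimate [14, Theorems 5.9 and 5.13]. If $j\ge2$ and $f^{(j)}\asymp\lambda$ on an interval of length $\asymp\ell$, then the mean of $e^{if}$ over its integer points is
$$O\big(\lambda^{1/(2^j-2)}+\ell^{-2^{2-j}}\lambda^{-1/(2^j-2)}\big).$$
On our range, the second and fourth derivatives of $\omega_k$ in $k_1$ are $\asymp\ell^{-1}$ and $\asymp\ell^{-3}$. Apply the estimate to fixed integer multiples of $t\omega_k$, with $j=2$ for $t\le1$ and $j=4$ for $t\ge1$. By Weyl's criterion, the numbers $t\omega_k$, $k\in\mathcal K_\ell$, become equidistributed modulo $2\pi$, uniformly for $\ell^{-3/4}\le t\le\ell^{5/2}$.

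*Step 2: selection of modes.* Call $k$ *isolated* if $|\omega_k-\omega_{k'}|>\epsilon\equiv\ell^{-13/6}$ for all $k'\ne k$. Let $(a_i^2)$ range over a compact cube in $(0,\infty)^3$, with $n_0$ fixed. Failure for $k\in\mathcal K_\ell$ requires some $k'$ with
$$|k'|\le\kappa\ell,\qquad\Big|\sum a_i^2(k_i^2-k_i'^2)\Big|\le\kappa\epsilon\ell.$$
Since $|k_i^2-k_i'^2|\ge\ell|k_i-k_i'|$, this holds on a parameter set of measure at most $\kappa\epsilon/|k-k'|$. The sum over $k'$ is $O(\ell^{-1/6})$, which is summable over powers of two. So for almost every box, the proportion of isolated indices tends to one. Fix such a box.

The inequality $|\cos j\theta|+|\cos(j+1)\theta|\ge|\sin\theta|$ shows that $|\phi_k(\xi^0)|\ge c$ on at least one eighth of $\mathcal K_\ell$. By (11) and Step 1 at $t=\varrho$, we can select a set $\mathcal M$ of $N=|\mathcal K_\ell|/16$ isolated indices with $|\beta_k|\ge c\ell^{-2}$. Step 1 also gives an absolute $\delta\in(0,1)$ with
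$$\frac1N\sum_{k\in\mathcal M}|\cos t\omega_k|\le1-\delta,\qquad\ell^{-3/4}\le t\le\ell^{5/2}. \tag{12}$$
Indeed, for small $\delta$, at most $N/2$ indices of $\mathcal K_\ell$ have $|\cos t\omega_k|>1-2\delta$. Finally, the Riemann–Lebesgue lemma gives $\int_{\Omega_1}\phi_k^2\to\vartheta\equiv|\Omega_1|/|\Omega|$ uniformly on $\mathcal K_\ell$.

*Step 3: inputs.* Put $T=\ell^{7/3}$ and fix a real $\psi\in C_c^\infty(0,1/2)$ of integral one. For $\zeta_k\in\{\pm1\pm i\}$, let
$$x(t)=\frac{c_1\psi(t/T)}{\ell^2\sqrt N}\sum_{k\in\mathcal M}\frac{\mathrm{Re}(\zeta_ke^{i\omega_kt})}{\beta_k},\qquad v(t)=\frac1{\sqrt N}\sum_{k\in\mathcal M}\mathrm{Re}(\zeta_ke^{i\omega_kt})\phi_k.$$
We have $T\epsilon=\ell^{1/6}$, and the Fourier transforms of $\psi$ and $\psi^2$ decay rapidly. All nonresonant terms are therefore smaller than any negative power of $\ell$. Thus $\|x\|^2\le T$ for a small fixed $c_1$, and (2) gives, in $L_2(\Omega)$,
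$$E(t)=-\frac{c_1T}{2\ell^2}\,v(t)+O(\ell^{-10}),\qquad T/2\le t\le T. \tag{13}$$

*Step 4: random words.* Let $p=\lfloor c_2N\rfloor$. For each scale $\ell$ and each $w\in\{0,1\}^p$, choose the $\zeta_k$ independently and uniformly, obtaining a field $v_w(t)$ of norm at most $\sqrt2$. It is the image of $2N$ independent signs under an operator of norm $N^{-1/2}$ and Hilbert–Schmidt norm one.

Consider
$$\Gamma=\int_{\Omega_1}v_w(t)\,v_{w'}(t')\,d\xi,$$
where $w$ belongs to scale $\ell$ and $w'$ to the same or a smaller scale. Its mean is zero if $w\ne w'$. If $w=w'$, its mean is $N^{-1}\sum_{\mathcal M}\cos(\omega_k(t-t'))\int_{\Omega_1}\phi_k^2$.

A deviation of $\vartheta\delta/16$ from the mean has probability at most $2e^{-cN}$. For $w\ne w'$ this is Hoeffding's inequality, conditionally on $v_{w'}$. For $w=w'$ we use the Hanson–Wright inequality [11]: a quadratic form in independent signs with matrix $A$ deviates from its mean by $u$ with probability at most $2\exp(-c\min\{u^2/\|A\|_2^2,\ u/\|A\|\})$. Here both $\|A\|$ and $\|A\|_2^2$ are at most $1/N$.

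There are at most $\ell4^p$ pairs of words at this scale. The fields are $O(\ell)$-Lipschitz in time, so a time grid of size polynomial in $\ell$ suffices. For small $c_2$, the failure probabilities summed over all large scales are less than one. We fix a choice for which every $\Gamma$ is within $\vartheta\delta/8$ of its mean. By (12), for large scales,
$$\Gamma\ge\vartheta(1-\delta/4)\qquad\text{if }w=w'\text{ and }t=t',$$
$$|\Gamma|\le\vartheta(1-3\delta/4)\qquad\text{if }w\ne w'\text{ or }|t-t'|\ge\ell^{-3/4}.$$

*Step 5: the detector.* Place intervals $I_1,\dots,I_p$ in $[T/2,T]$, with lengths and gaps equal to $T/(4p)\asymp\ell^{-2/3}$. As probes take $2^{-1/2}1_{\Omega_1}v_w(t')$, over all scales, all words $w$, and all rational $t'\in I_i$ with $w_i=1$.

For $t\in I_i$, Step 4 separates the values of $\mathcal G(v_w(t))$ with $w_i=1$ from those with $w_i=0$ by at least $\vartheta\delta/(2\sqrt2)$. Send the words of a Gilbert–Varshamov code. By (13), their outputs have mutual squared distances at least $cT^3\ell^{-4}=c\ell^3$. After scaling the inputs by $\sqrt r$, Lemma 3.1(b) gives
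$$C(\ell^{7/3},r)\ge c\min\{1,r\}\,\ell^3.$$
Monotonicity covers the intermediate times. $\bullet$

## 7 Conclusion

For distributed sources and Lipschitz sensors, the bound of order $rT^3$ in [1] can be lowered to $\sqrt{rT^3}$. In a smooth or convex cavity with line of sight this order is attained, and for a fixed system the attainable growth is decided by the integral test of Theorem 5.4. The gain requires many probes: by Theorem 4.1, the order $\sqrt{rT^3}$ needs exponentially many in $\sqrt{rT^3}$.

Our examples use lossless walls, unlimited bandwidth, and detectors designed jointly with the code and placed before the receiver noise. We have not determined the best numerical constants. The corresponding questions for Dirichlet boundary sources, and lower bounds in the presence of source noise, remain open here.
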